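\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wta}{\operatorname{wta}}
\newcommand{\sal}{\Delta_{\rm SAL}}
\newcommand{\sgd}{\Delta_{\rm sgd}}

\title{When Local Rules Suffice to Self-Assemble Gradient Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\par\noindent
The Self-Assembling Motif (SAM) of Liao et al.\ implements preconditioned stochastic gradient descent (SGD) if its forward and feedback pathways are aligned and its cross-stream matrices have full column rank. Whether plasticity produces this alignment was left open. We find a conservation law of the motif and use it to prove gradient learning with neither hypothesis. With matched rates and a plastic readout, from any initialization and on any data stream, SAM becomes SGD with learning rate proportional to $WW^T$ in linear networks of any depth, and to $\|W\|_F^2$ in the last two layers of any single-output ReLU network. On bounded runs the error is an exponential transient plus a term that vanishes with the step size. The ReLU statement is false for a third layer or a second output. We then show that competition among cross-stream synapses lifts both restrictions. It aligns the pathways at a geometric rate in ReLU networks of every depth, provided distinct neurons sometimes differ in firing state.

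\medskip\noindent\textbf{Significance}\par\noindent
An account of how the brain builds a learning circuit should derive the agreement between its sensory and teaching pathways from synaptic rules. We give such a derivation for a two-stream circuit with unstructured initial wiring, identify the learning rate that the circuit acquires, and show where ungated feedback stops being sufficient.

\medskip\noindent\textbf{Keywords:} Self-assembly $|$ Heterosynaptic plasticity $|$ Conservation laws $|$ Gradient descent

\section{Introduction}

Gradient learning in a layered network requires a feedback pathway that reflects the forward one. A computer obtains it by copying weights. A nervous system has to build it from signals available at individual synapses. Most alternatives to backpropagation dispense with the copying but still assign each forward neuron its own error neuron in advance \cite{kp,fa,akrout}.

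Liao et al.\ \cite{sam} proposed a circuit with no such assignment, as part of their program of Self-Assembling Learning (SAL). In their Self-Assembling Motif (SAM), an ascending and a descending stream are joined by dense plastic connections. Their main theorem expresses the forward update as a preconditioned SGD step plus a residual, which is bounded in terms of two errors. They prove that the \emph{interstream} error decays. They assume that the \emph{pathway} error is small, and leave open when the rules make it so. Since this second error measures the agreement between the two pathways, the central step of self-assembly remains a hypothesis.

Our starting point is that the four matrices of a motif obey a common conservation law. Two neurons that receive the same two presynaptic signals share a quadratic quantity, and to first order plasticity can change it only when their gates differ. Otherwise weight decay erases it. The pathway error of a linear network is a matrix of such quantities.

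From this law we prove gradient learning with no hypothesis on alignment or rank, and we express the learned learning rate through the forward weights (Theorem~\ref{thm:main}). The theorem covers deep linear networks and the last two layers of single-output ReLU networks. It uses the rules of \cite{sam} with matched rates, applied at the output layer as well. For the circuit exactly as published we obtain corresponding conclusions on convergent runs (Theorem~\ref{thm:fixed}). There we also find that training destroys the rank hypothesis in wide layers and leaves a pathway error in ReLU networks.

For general ReLU networks the unconditional statement is false (Proposition~\ref{prop:counter}). Exact pathway alignment in a nondegenerate layer forces each downstream neuron to receive cross-stream input from at most one upstream neuron (Proposition~\ref{prop:rigid}). We prove that a competitive rule assembles this wiring and gives gradient learning at every depth (Theorem~\ref{thm:wta}).

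\section{Related Work}

The closest result is Theorem~1 of \cite{sam}, whose model and interstream lemma we use. Ziyin, Chuang and Poggio \cite{hsp} derive matrix learning rates for a wider class of heterosynaptic circuits, assuming that the instructive synapses are stationary on the sample in question. Our plastic readout is modeled on their root node. In a commentary on SAM, Huh \cite{huh} notes that linear feedback cannot follow the forward gates, and asks what controls the residual error and whether low-dimensional routing loses learning directions. Theorem~\ref{thm:fixed} quantifies the error and the loss of dimension.

\subsection{Guarantees for feedback pathways}

Kolen and Pollack \cite{kp,akrout} showed that two matrices with the same updates and the same decay become equal. This gives exact gradients when the neurons of the two streams are already paired, and it is the last step in our proof of Theorem~\ref{thm:wta}. Fixed random feedback has been analyzed in linear networks \cite{fa} and in wide two-layer networks \cite{song}. Casnici et al.\ \cite{dfp} recently proved that a learned direct feedback pathway recovers the gradient of a deep linear network, with a bounded discrepancy in the nonlinear case. Their rule reads the forward weights, and exactness requires infinitely fast feedback learning. The results below need neither weight transport nor a separation of time scales.

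\subsection{Conservation laws and learned wiring}

Gradient flow conserves differences of Gram matrices between adjacent linear layers, and the diagonals of those differences in ReLU networks \cite{arora,du}. Weight decay makes such quantities decay \cite{kunin}, and feedback alignment has analogous laws \cite{fa,robertson}. We borrow this way of reasoning. The law here couples the forward, feedback and cross-stream weights of a single motif.

Connections between activity neurons and error neurons have been learned in simulations \cite{millidge}. Yang and Li \cite{yang} observed that Hebbian competition produces one-to-one wiring, and \cite{sam} suggests winner-take-all regularization for the same purpose. Theorem~\ref{thm:wta} proves a version of that suggestion.

\section{Results}

\subsection{A two-stream circuit with uniform rules}

\paragraph{Notation.}
Layers are numbered $0,\dots,L$, with $L\ge2$. The upstream (forward) widths $d_\ell$ and downstream (feedback) widths $\bar d_\ell$ are arbitrary, except that $\bar d_L=d_L$. The streams compute
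\[
a^0=x,\qquad h^{\ell+1}=W^\ell a^\ell,\qquad a^\ell=D_u^\ell h^\ell,\qquad
\bar a^L=-V^Lg^L,\qquad \bar a^\ell=D_d^\ell\bar W^\ell\bar a^{\ell+1}.
\]
The output is $\hat y=h^L$, with $D_u^L=I$, and $g^L=\nabla_{\hat y}F$ for a differentiable loss $F$. In a hidden layer, $D_u^\ell$ is diagonal, with entry $1$ where $h^\ell>0$ and $\sigma\in[0,1]$ elsewhere. Thus $\sigma=0$ gives a ReLU network and $\sigma=1$ a linear one. We take $D_d^\ell=I$, the default in \cite{sam}, unless stated otherwise.

Backpropagation gives $g^\ell=D_u^\ell(W^\ell)^Tg^{\ell+1}$ and $\sgd W^\ell=-g^{\ell+1}(a^\ell)^T$. We write $W_j^\ell$ for row $j$ of $W^\ell$. Unmarked matrix norms are operator norms.

\paragraph{Heterosynaptic rules.}
The cross-stream matrices are $V^\ell\in\R^{\bar d_\ell\times d_\ell}$ and $\bar V^\ell\in\R^{d_{\ell+1}\times\bar d_{\ell+1}}$. Motif $\ell$ consists of $W^\ell,\bar W^\ell,V^\ell,\bar V^\ell$, with the unused $V^0$ and $\bar W^0$ omitted. The drives of \cite[Algorithm~2]{sam} are
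\begin{equation}\label{eq:drives}
\begin{aligned}
U_W^\ell&=D_u^{\ell+1}\bar V^\ell\bar a^{\ell+1}(a^\ell)^T,&\qquad
U_{\bar V}^\ell&=a^{\ell+1}(\bar a^{\ell+1})^T,\\
U_{\bar W}^\ell&=D_d^\ell V^\ell a^\ell(\bar a^{\ell+1})^T,&
U_V^\ell&=\bar a^\ell(a^\ell)^T.
\end{aligned}
\end{equation}
At step $t$, each plastic matrix $\Theta$ changes by
\begin{equation}\label{eq:step}
\Delta\Theta=\alpha_t\bigl(\eta_\Theta\langle U_\Theta\rangle_t-\gamma\Theta\bigr),
\end{equation}
where $\langle\cdot\rangle_t$ is the average over the current batch. The batches are arbitrary and may depend on the past. The rates $\eta_\Theta$ are positive, $0<\gamma\le\frac12$, $0<\alpha_t\le1$ and $\sum_t\alpha_t=\infty$. The published algorithm has $\alpha_t=1$. Its forward update on one sample is $\sal W^\ell=\eta_WU_W^\ell-\gamma W^\ell$. As in \cite{sam}, we assume $\eta_V=\eta_{\bar V}$ throughout.

\paragraph{Two readouts.}
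The \emph{fixed readout} of \cite{sam} holds $V^L=\bar V^{L-1}=I$. With the \emph{plastic readout}, these two matrices start from arbitrary values and follow \eqref{eq:drives}--\eqref{eq:step} like all the others.

\paragraph{Error scale.}
Let $\theta_t$ be the vector of all weights. Define
\[
\lambda_t=\prod_{s<t}(1-\alpha_s\gamma),\qquad
\nu_0=0,\quad \nu_{t+1}=(1-2\alpha_t\gamma)\nu_t+\|\Delta\theta_t\|^2,\qquad
\varepsilon_t=\lambda_t+\sqrt{\nu_t}.
\]
Here $\lambda_t$ measures the memory of the initialization and $\nu_t$ the effect of finite steps.

Let $M$ bound the norms of the weights, inputs and output errors $g^L$ up to step $t$, including those of the sample being evaluated. The letter $C$ denotes constants depending only on $M$, the depth, the widths, the rates and $\gamma$. They do not otherwise depend on $t$, $\sigma$ or the schedule $(\alpha_t)$. A run is \emph{bounded} if one $M$ serves for all $t$. On a bounded run (SI, Section~\ref{si:setup}),
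\begin{equation}\label{eq:eps}
\varepsilon_t\le(1-\alpha\gamma)^t+C\sqrt\alpha\quad\text{if }\alpha_t\equiv\alpha,
\qquad
\varepsilon_t\to0\quad\text{if }\Delta\theta_t\to0.
\end{equation}
In particular $\varepsilon_t\to0$ if $\alpha_t\to0$, whether or not the weights converge.

\subsection{Gradient learning follows from the rules}

\paragraph{Alignment errors.}
The pathway error, the interstream error and the matrix learning rate of \cite{sam} are
\[
E_p^\ell=V^\ell D_u^\ell(W^\ell)^T-D_d^\ell\bar W^\ell(\bar V^\ell)^T,\qquad
E_v^\ell=V^\ell-(\bar V^{\ell-1})^T,\qquad
H^\ell=\bar V^\ell(\bar V^\ell)^T.
\]
The residual bound in \cite{sam} involves left inverses of the matrices $V^\ell$. We first remove them.

\begin{proposition}\label{prop:id}
For any weights, any diagonal $D_d^k$, any sample and $0\le\ell\le L-1$,
\[
\sal W^\ell=\eta_WD_u^{\ell+1}\bigl(H^\ell+\bar V^\ell E_v^{\ell+1}\bigr)\sgd W^\ell-\gamma W^\ell
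+\eta_WD_u^{\ell+1}\bar V^\ell r^{\ell+1}(a^\ell)^T,
\]
where, with $S^k=D_d^k\bar W^k$ and empty products equal to $I$,
\[
r^{\ell+1}=\sum_{k=\ell+1}^{L-1}S^{\ell+1}\cdots S^{k-1}\bigl(E_p^k-S^kE_v^{k+1}\bigr)g^{k+1}.
\]
\end{proposition}

For ReLU networks $D_u^{\ell+1}\sgd W^\ell=\sgd W^\ell$. The proposition therefore gives the decomposition of \cite[Theorem~1]{sam}, with a residual linear in the two errors, for every rank and every downstream width. Our main theorem removes the alignment hypothesis as well.

\begin{theorem}\label{thm:main}
Use the plastic readout and let $\eta_W=\eta_{\bar W}$. The following hold for every initialization, every sequence of batches, every step $t$ and every sample.

\smallskip\noindent
\textup{(a)} In every hidden layer, $\|E_p^\ell\|\le C(\varepsilon_t+1-\sigma)$. For $0\le\ell\le L-1$,
\begin{equation}\label{eq:linear}
\sal W^\ell=\eta_V\,W^\ell(W^\ell)^T\,\sgd W^\ell-\gamma W^\ell+R^\ell,\qquad
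\|R^\ell\|\le C(\varepsilon_t+1-\sigma).
\end{equation}
In a linear network both errors are thus at most $C\varepsilon_t$.

\smallskip\noindent
\textup{(b)} If $d_L=1$, then for every $\sigma$, including ReLU, and for $\ell\in\{L-2,L-1\}$,
\begin{equation}\label{eq:relu}
\sal W^\ell=\eta_V\,\|W^\ell\|_F^2\,\sgd W^\ell-\gamma W^\ell+\widetilde R^\ell,\qquad
\|\widetilde R^\ell\|\le C\varepsilon_t.
\end{equation}
\end{theorem}

\begin{remark}[The rule that the circuit acquires]
No feedback or cross-stream weight appears in the leading terms. For square invertible $W$, the direction in \eqref{eq:linear} is Amari's natural gradient \cite{amari} applied to $W^T$. With one hidden layer, \eqref{eq:relu} covers the whole network. Its first two terms then equal $-\eta_V\|W^\ell\|_F^2\nabla_{W^\ell}\Phi$ at nonzero weights, where
\[
\Phi=F+\frac{\gamma}{\eta_V}\bigl(\ln\|W^0\|_F+\ln\|W^1\|_F\bigr).
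\]
\end{remark}

\begin{remark}[The gate term is needed]
Suppose the gates of two inputs in layer $\ell$ differ only at neuron $j$. The two values of $E_p^\ell$ then differ by $1-\sigma$ times the outer product of the $j$th columns of $V^\ell$ and $W^\ell$. Part (b) avoids this obstruction because its proof does not pass through $E_p$.
\end{remark}

\subsection{The published circuit loses rank and retains a pathway error}

With the fixed readout, pathway alignment can fail on a drifting data stream even in a linear network (SI, Section~\ref{si:drift}). We therefore consider convergent runs. For $W^{L-2}\ne0$, define
\[
p(x)=\frac{\sum_j(D_u^{L-1}(x))_{jj}\,\|W_j^{L-2}\|^2}{\|W^{L-2}\|_F^2}.
\]
In a ReLU network, this is the share of squared incoming weight held by the active neurons of the last hidden layer.

\begin{theorem}\label{thm:fixed}
Use the fixed readout with any ratio $\mu=\eta_{\bar W}/\eta_W$. If the weights converge along a bounded run, their limit has the following properties on every sample.

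\smallskip\noindent
\textup{(a)} In every hidden layer, $\rank V^\ell\le d_L$.

\smallskip\noindent
\textup{(b)} $\|\bar W^{L-1}\|_F^2=\mu\|W^{L-2}\|_F^2$. If this quantity is nonzero, then
\[
\|E_p^{L-1}(x)\|_F\ge\Bigl|1-\frac{p(x)}{\mu}\Bigr|\,\|\bar W^{L-1}\|_F.
\]

\noindent
\textup{(c)} With the positive semidefinite matrix $G=\eta_V(\bar W^{L-1})^T\bar W^{L-1}$,
\[
\sal W^{L-2}=-D_u^{L-1}(W^{L-1})^T\,G\,g^L(a^{L-2})^T-\gamma W^{L-2}.
\]
This is exact backpropagation of $Gg^L$. For $d_L=1$ it is SGD with learning rate $\mu\eta_V\|W^{L-2}\|_F^2$.

\smallskip\noindent
\textup{(d)} If $\sigma=\mu=1$, every $E_p^\ell$ vanishes, and \eqref{eq:linear} holds with $R^\ell=0$ for $\ell\le L-2$.
\end{theorem}

\begin{remark}
With ten outputs and hidden width $200$, the theorem of \cite{sam} requires rank $200$, while a limit has rank at most $10$. With $\mu=1$, a ReLU network is misaligned on $x$ as soon as one neuron of the last hidden layer with nonzero incoming weights is silent. Part (c) shows that the update can nevertheless be an exact gradient step. A small pathway error is therefore not necessary for gradient learning.
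\end{remark}

\subsection{A third layer or a second output can reverse the gradient}

Neither restriction in Theorem~\ref{thm:main}(b) can be dropped.

\begin{proposition}\label{prop:counter}
Let $\sigma=0$, let all four rates equal $1$, and let $F=\frac12\|y-\hat y\|^2$. For each of the upstream architectures $(d_0,\dots,d_L)=(2,2,1,1)$ and $(2,2,2)$, there are a finite training set and a fixed point of full-batch training, common to both readouts, at which all $E_v^\ell$ vanish and
\[
U_W^0=-\sgd W^0\ne0
\]
on some training sample.
\end{proposition}

A run started at such a point stays there. On the sample in question, every positive semidefinite learning rate, even one chosen for that sample, leaves a residual of Frobenius norm at least $\|\sgd W^0\|_F$.

\subsection{Competition assembles gradient learning at every depth}

A guarantee for all ReLU networks thus needs a change in the circuit. The next result shows which wiring exact pathway alignment requires, whatever downstream gates are chosen.

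\begin{proposition}\label{prop:rigid}
Fix the weights, and suppose the columns of $W^\ell$ are pairwise linearly independent. Let $D_d^\ell$ be any sample-dependent diagonal matrix. If $E_p^\ell=0$ on a set of samples over which the diagonals of $D_u^\ell$ span $\R^{d_\ell}$, then each row of $V^\ell$ has at most one nonzero entry.
\end{proposition}

\paragraph{The competitive circuit.}
Take $\sigma=0$, $\alpha_t=1$ and the fixed readout, and keep the rules for $W$ and $\bar W$. In each hidden layer, give the cross-stream synapses strengths $Z^\ell,\bar Z^\ell\in\R^{\bar d_\ell\times d_\ell}$, whose initial values may be dense and unrelated. Each downstream neuron uses only its strongest incoming and its strongest outgoing cross-stream synapse, and its cross-stream input opens its gate:
\[
V^\ell=\wta(Z^\ell),\qquad(\bar V^{\ell-1})^T=\wta(\bar Z^\ell),\qquad
D_d^\ell=\diag\bigl(\mathbf 1_{V^\ell a^\ell>0}\bigr).
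\]
The map $\wta$ replaces the largest entry of each row by $1$ and the others by $0$, breaking ties by index. Let $s^\ell$ and $\bar s^\ell$ be the diagonals of $2D_u^\ell-I$ and $2D_d^\ell-I$. These $\pm1$ firing states replace the activities in the cross-stream rule:
\begin{equation}\label{eq:wta}
\Delta Z^\ell=\eta_V\langle\bar s^\ell(s^\ell)^T\rangle_t-\gamma Z^\ell,\qquad
\Delta\bar Z^\ell=\eta_V\langle\bar s^\ell(s^\ell)^T\rangle_t-\gamma\bar Z^\ell.
\end{equation}
All rules run together from step $0$.

Assume that each row of $Z^\ell(0)$ has a unique maximum. Let $n_j^\ell$ count the rows whose maximum is in column $j$, and set $n_j^L=1$. Let batches have at most $B$ samples, let $z$ bound the absolute entries of all $\bar Z^\ell(0)$, and choose an integer $T_0\ge0$ with $(1-\gamma)^{T_0}z\le\eta_V/B$.

\begin{theorem}\label{thm:wta}
Consider the competitive circuit with $\eta_W=\eta_{\bar W}$, of any depth and with any number of outputs. Suppose that every two upstream neurons in the same hidden layer differ in firing state on at least one sample presented during the steps $T_0\le t<T$. Then, for all $t\ge T$, all layers and all samples, $E_v^\ell=0$, $\|E_p^\ell\|\le C(1-\gamma)^{t-T}$, and
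\[
\sal W^\ell=\eta_W\diag(n^{\ell+1})\,\sgd W^\ell-\gamma W^\ell+R^\ell,\qquad
\|R^\ell\|\le C(1-\gamma)^{t-T}.
\]
Separately, if the entries of $Z^\ell(0)$ are i.i.d.\ with a continuous law, then $\diag(n^\ell)$ is positive definite with probability at least $1-d_\ell e^{-\bar d_\ell/d_\ell}$. If $\bar d_\ell\le c\,d_\ell\ln d_\ell$ for a fixed $c<1$, this probability tends to $0$ as $d_\ell\to\infty$.
\end{theorem}

\begin{remark}
The residual here has no term from the step size or the nonlinearity. The theorem also gives a reason for a wide downstream pathway. Every upstream neuron is likely to receive a teaching signal once the ratio of widths is sufficiently above $\ln d_\ell$.
\end{remark}

\section{Discussion}

Table~\ref{tab:summary} compares the guarantees. Dense cross-stream connections can align the weights of the two pathways through the conservation law. In a nondegenerate layer they cannot also carry the gates exactly, and competition supplies the wiring that can.

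\begin{table}[ht]
\centering\small
\caption{\textbf{Guarantees of gradient learning.} The new entries assume bounded runs and matched rates, although Theorem~\ref{thm:fixed}(c) allows $\eta_W\ne\eta_{\bar W}$.}
\label{tab:summary}
\medskip
\begin{tabular}{llll}
\toprule
Result & Circuit & Layers covered & Further hypothesis\\
\midrule
\cite[Thm.~1]{sam} & fixed readout & ReLU, all & small $E_p$, full rank\\
Thm.~\ref{thm:main}(a) & plastic readout & linear, all & small steps\\
Thm.~\ref{thm:main}(b) & plastic readout & ReLU with one output, last two & small steps\\
Thm.~\ref{thm:fixed}(c,d) & fixed readout & both cases of Thm.~\ref{thm:main} & weights converge\\
Thm.~\ref{thm:wta} & competitive & ReLU, all & firing states differ\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Scope.} Like the theorem they extend, our results describe updates sample by sample. They do not show that a run stays bounded or reaches low loss, and they do not cover the momentum and unequal decay rates used in the alignment diagnostics of \cite{sam}. We do not claim that the fixed points of Proposition~\ref{prop:counter} are stable. They exclude a guarantee from every initialization, and are compatible with good performance on typical data. Theorem~\ref{thm:wta} concerns a modified circuit in which competition is idealized as a hard maximum.

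\textbf{Experimental predictions.} In the dense circuit, at any depth, the summed squared strength of a hidden neuron's modulatory inputs should become proportional to that of its driving inputs (Lemma~\ref{lem:bounds}). After convergence, the cross-stream connections should have rank no larger than the dimension of the task error. A competitive circuit should instead contain several feedback neurons for each forward neuron, each gated by its partner's firing.

\section*{Materials and Methods}

All results are analytical. The Supporting Information (SI) contains the proofs for the dense circuit (Section~\ref{si:theory}), the counterexamples (Section~\ref{si:counter}) and the proofs for the competitive circuit (Section~\ref{si:wta}).

\appendix
\section*{Supporting Information}

\section{Theory}\label{si:theory}

Lemma~\ref{lem:law} is the conservation law, and Lemma~\ref{lem:bounds} turns it into bounds along a run. We then telescope the feedback signal through the layers and prove the first two theorems.

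\subsection{Setup}\label{si:setup}

Put $\rho=\eta_V/\eta_W$ and $\eta=\sqrt{\eta_V\eta_W}$. We write $O(u)$ for a term of norm at most $Cu$.

\begin{lemma}[Averaging]\label{lem:avg}
Let $c>0$ and $c\alpha_t\le1$. Suppose $z_t,b_t\ge0$ satisfy $z_{t+1}\le(1-c\alpha_t)z_t+\alpha_tb_t$. Then
\[
z_t\le z_0\prod_{s<t}(1-c\alpha_s)+\frac1c\max_{s<t}b_s.
\]
If $b_t\to0$, then $z_t\to0$.
\end{lemma}

\begin{proof}
The bound follows by induction. For the limit, apply it from a late starting time. The product tends to $0$ because $\sum_t\alpha_t=\infty$.
\end{proof}

By \eqref{eq:step}, $\|\Delta\theta_s\|\le C\alpha_s$ for $s<t$. Apply the lemma to $\nu_t$, with $c=2\gamma$ and $b_s=\|\Delta\theta_s\|^2/\alpha_s$. Since $b_s\le C\alpha_s$ and $b_s\le C\|\Delta\theta_s\|$, we obtain \eqref{eq:eps}. We also obtain $\varepsilon_t\le C$, so $\varepsilon_t^2\le C\varepsilon_t$.

Because $U_V^\ell=(U_{\bar V}^{\ell-1})^T$, the drives cancel in $\Delta E_v^\ell$. Hence
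\begin{equation}\label{eq:Ev}
E_v^\ell(t)=\lambda_tE_v^\ell(0),\qquad1\le\ell\le L.
\end{equation}
This is Lemma~1 of \cite{sam}. For the fixed readout, $E_v^L=0$ at all times.

\subsection{The conservation law}

Motif $\ell$ contains the synapses onto upstream layer $\ell+1$ and downstream layer $\ell$. Both layers receive $a^\ell$ and $\bar a^{\ell+1}$. We stack their weights according to the presynaptic signal:
\[
P=\begin{pmatrix}W^\ell\\ V^\ell/\sqrt\rho\end{pmatrix},\qquad
N=\begin{pmatrix}\bar V^\ell/\sqrt\rho\\ \bar W^\ell\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}D_u^{\ell+1}&0\\0&D_d^\ell\end{pmatrix}.
\]
For $\ell=0$ only the upper blocks are present. Define $Q^\ell=PP^T-NN^T$. Omitting the index $\ell$, its blocks are
\begin{equation}\label{eq:blocks}
Q_{11}=WW^T-\frac H\rho,\qquad
Q_{21}=\frac{VW^T-\bar W\bar V^T}{\sqrt\rho},\qquad
Q_{22}=\frac{VV^T}{\rho}-\bar W\bar W^T.
\end{equation}
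Also define the antisymmetric matrix
\[
\Omega=(N\bar a^{\ell+1})(Pa^\ell)^T-(Pa^\ell)(N\bar a^{\ell+1})^T.
\]

\begin{lemma}[Conservation law]\label{lem:law}
Suppose $\bar V^\ell$ is plastic and $\eta_W=\eta_{\bar W}$. Then
\begin{equation}\label{eq:law}
Q^\ell_{t+1}=(1-2\alpha_t\gamma)Q^\ell_t+\alpha_t\eta\,\langle\Gamma\Omega-\Omega\Gamma\rangle_t
+\Delta P(\Delta P)^T-\Delta N(\Delta N)^T.
\end{equation}
The upper-left block of this identity holds for any $\eta_{\bar W}$.
\end{lemma}

\begin{proof}
Write $a=a^\ell$ and $\bar a=\bar a^{\ell+1}$. Substitute $a^{\ell+1}=D_u^{\ell+1}W^\ell a$ and $\bar a^\ell=D_d^\ell\bar W^\ell\bar a$ into \eqref{eq:drives}. Since $\eta=\eta_W\sqrt\rho=\eta_V/\sqrt\rho$, the four rules become
\[
\Delta P=\alpha_t\bigl(\eta\langle\Gamma N\bar a\,a^T\rangle_t-\gamma P\bigr),\qquad
\Delta N=\alpha_t\bigl(\eta\langle\Gamma Pa\,\bar a^T\rangle_t-\gamma N\bigr).
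\]
Only the lower block of $\Delta N$ uses $\eta_{\bar W}=\eta_W$. It follows that
\[
(\Delta P)P^T-(\Delta N)N^T=\alpha_t\bigl(\eta\langle\Gamma\Omega\rangle_t-\gamma Q^\ell_t\bigr).
\]
The increment of $Q^\ell$ is the sum of this matrix, its transpose, and $\Delta P(\Delta P)^T-\Delta N(\Delta N)^T$. Finally, $(\Gamma\Omega)^T=-\Omega\Gamma$.
\end{proof}

The $(i,j)$ entry of $\Gamma\Omega-\Omega\Gamma$ is $(\Gamma_{ii}-\Gamma_{jj})\Omega_{ij}$. It vanishes whenever the two neurons have the same gate.

\begin{lemma}[Decay along a run]\label{lem:bounds}
Let $D_d^\ell=I$ and assume the hypotheses of Lemma~\ref{lem:law}. At step $t$:
\begin{enumerate}
\item[(i)] $\|Q^\ell\|\le C(\varepsilon_t^2+1-\sigma)$.
\item[(ii)] With the plastic readout, $\|Q^{L-1}\|\le C\varepsilon_t^2$.
\item[(iii)] $H^\ell_{jj}=\rho\|W_j^\ell\|^2+O(\varepsilon_t^2)$ for every $j$. This part holds for any $\eta_{\bar W}$.
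\end{enumerate}
\end{lemma}

\begin{proof}
Unroll \eqref{eq:law}. The initial value contributes $O(\lambda_t^2)$, because $0\le1-2\alpha_s\gamma\le(1-\alpha_s\gamma)^2$. At step $s$, the terms quadratic in the increments have norm at most $\max(1,1/\rho)\|\Delta\theta_s\|^2$. Together they contribute $O(\nu_t)$.

The commutator is unchanged if $\Gamma$ is replaced by $\Gamma-I$, so its norm is at most $2(1-\sigma)\|\Omega\|$. By Lemma~\ref{lem:avg} it contributes $O(1-\sigma)$. This proves (i). In motif $L-1$ we have $\Gamma=I$, so the commutator vanishes, which proves (ii). Its diagonal vanishes in every motif, which proves (iii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:id}}

Define $r^k=\bar a^k+V^kg^k$, so that $r^L=0$. For $1\le k\le L-1$,
\begin{align*}
r^k&=S^k\bar a^{k+1}+V^kD_u^k(W^k)^Tg^{k+1}\\
&=S^kr^{k+1}+\bigl(V^kD_u^k(W^k)^T-S^kV^{k+1}\bigr)g^{k+1}\\
&=S^kr^{k+1}+\bigl(E_p^k-S^kE_v^{k+1}\bigr)g^{k+1}.
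\end{align*}
The last line uses $V^{k+1}=(\bar V^k)^T+E_v^{k+1}$. Unrolling gives the stated sum. Now substitute $\bar a^{\ell+1}=r^{\ell+1}-V^{\ell+1}g^{\ell+1}$ into $U_W^\ell$, and use $\bar V^\ell V^{\ell+1}=H^\ell+\bar V^\ell E_v^{\ell+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1 (all layers).}
Put $\delta=\varepsilon_t+1-\sigma$. We have $\|I-D_u^\ell\|\le1-\sigma$. By \eqref{eq:blocks} and Lemma~\ref{lem:bounds}(i),
\[
E_p^\ell=\sqrt\rho\,Q_{21}^\ell-V^\ell(I-D_u^\ell)(W^\ell)^T=O(\delta),\qquad
\eta_WH^\ell=\eta_VW^\ell(W^\ell)^T+O(\delta).
\]
By \eqref{eq:Ev}, every $E_v^k$ is $O(\delta)$, and therefore so is every $r^k$. Insert these estimates in Proposition~\ref{prop:id}, and replace $D_u^{\ell+1}$ by $I$ at a further cost of $O(\delta)$. This proves (a).

\paragraph{Step 2 (the top motif with one output).}
Let $d_L=1$. Write $W^{L-1}=w^T$, $\bar W^{L-1}=\bar w$, $\bar V^{L-1}=\bar v$ and $V^{L-1}=V$. Here $w$ and $\bar w$ are column vectors, while $\bar v$, $V^L$ and $g^L$ are scalars. For the matrices $P$ and $N$ of motif $L-1$, the block row
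\[
A=\begin{pmatrix}-\bar w&\ (\bar v/\sqrt\rho)I\end{pmatrix}
\]
satisfies $AN=0$ and $AP=\bar vV/\rho-\bar ww^T$. Hence $(AP)(AP)^T=AQ^{L-1}A^T$. Lemma~\ref{lem:bounds}(ii) now gives
\begin{equation}\label{eq:rankone}
\bar vV=\rho\,\bar ww^T+O(\varepsilon_t).
\end{equation}

\paragraph{Step 3 (the teaching signal).}
By \eqref{eq:Ev}, $\bar V^{L-2}=V^T+O(\varepsilon_t)$ and $V^L=\bar v+O(\varepsilon_t)$. Together with \eqref{eq:rankone}, this gives
\[
\bar V^{L-2}\bar a^{L-1}=-\bar V^{L-2}\bar w\,V^Lg^L
=-(\bar vV)^T\bar w\,g^L+O(\varepsilon_t)
=-\rho\|\bar w\|^2\,w\,g^L+O(\varepsilon_t).
\]
The rule for $W^{L-2}$ multiplies this signal by $D_u^{L-1}$, and $g^{L-1}=D_u^{L-1}wg^L$. Therefore
\[
\eta_WU_W^{L-2}=\eta_V\|\bar w\|^2\,\sgd W^{L-2}+O(\varepsilon_t).
\]

\paragraph{Step 4 (the learning rates).}
Use, in order, the trace of $Q_{22}^{L-1}$, equation \eqref{eq:Ev}, and Lemma~\ref{lem:bounds}(iii) in motif $L-2$:
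\[
\|\bar w\|^2=\frac{\|V\|_F^2}{\rho}+O(\varepsilon_t)
=\frac{\tr H^{L-2}}{\rho}+O(\varepsilon_t)
=\|W^{L-2}\|_F^2+O(\varepsilon_t).
\]
This proves (b) for $\ell=L-2$. For $\ell=L-1$ we have $U_W^{L-1}=\bar vV^L\sgd W^{L-1}$. By \eqref{eq:Ev} and Lemma~\ref{lem:bounds}(iii), $\bar vV^L=\bar v^2+O(\varepsilon_t)=\rho\|w\|^2+O(\varepsilon_t)$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Convergence gives $\Delta\theta_t\to0$, so $\varepsilon_t\to0$. By \eqref{eq:Ev} and Lemma~\ref{lem:bounds}(iii), the limit satisfies
\begin{equation}\label{eq:limit}
\bar V^\ell=(V^{\ell+1})^T,\qquad H^\ell_{jj}=\rho\|W_j^\ell\|^2\qquad(0\le\ell\le L-2).
\end{equation}

\paragraph{Step 1 (rank).}
The limit of $\bar W^\ell\cdots\bar W^{L-1}$ has $d_L$ columns. Let $\Pi$ project onto the orthogonal complement of their span. Since $\bar a^\ell=-\bar W^\ell\cdots\bar W^{L-1}g^L$ and the run is bounded, $\Pi\langle U_V^\ell\rangle_t\to0$. Lemma~\ref{lem:avg}, applied to $\|\Pi V_t^\ell\|$, shows that $\Pi V^\ell=0$ in the limit. This proves (a).

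\paragraph{Step 2 (two identities in the top motif).}
Omit the index $L-1$ and mark limits with a star. The matrix $X_t=\langle\bar a^L(a^{L-1})^T\rangle_t$ is bounded. The mean drives of $W$, $\bar W$ and $V$ are $X_t$, $V_tX_t^T$ and $\bar W_tX_t$. Set
\[
Y_t=\mu V_*W_t^T-\bar W_t,\qquad Y_t'=V_t-\rho\bar W_*W_t.
\]
Then \eqref{eq:step} gives
\begin{align*}
Y_{t+1}&=(1-\alpha_t\gamma)Y_t+\alpha_t\eta_{\bar W}(V_*-V_t)X_t^T,\\
Y'_{t+1}&=(1-\alpha_t\gamma)Y'_t+\alpha_t\eta_V(\bar W_t-\bar W_*)X_t.
\end{align*}
Both sequences tend to $0$ by Lemma~\ref{lem:avg}. Dropping the stars, we conclude that the limit satisfies
\begin{equation}\label{eq:top}
\bar W=\mu VW^T,\qquad V=\rho\bar WW.
\end{equation}

\paragraph{Step 3 (pathway error).}
For any diagonal matrix $\Lambda$, equations \eqref{eq:top} and \eqref{eq:limit} give
\[
\tr(\bar W^TV\Lambda W^T)=\frac1\rho\tr(V^TV\Lambda)=\sum_j\Lambda_{jj}\|W_j^{L-2}\|^2.
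\]
Taking $\Lambda=\mu I$ yields $\|\bar W\|_F^2=\mu\|W^{L-2}\|_F^2$. For $\Lambda=D_u^{L-1}-\mu I$ we have $V\Lambda W^T=E_p^{L-1}$, so
\[
\tr(\bar W^TE_p^{L-1})=\Bigl(\frac{p(x)}\mu-1\Bigr)\|\bar W\|_F^2.
\]
The Cauchy--Schwarz inequality proves (b).

\paragraph{Step 4 (updates).}
By \eqref{eq:limit} and \eqref{eq:top},
\[
\eta_W\bar V^{L-2}\bar a^{L-1}=-\eta_WV^T\bar Wg^L=-W^TGg^L.
\]
This proves (c), with the scalar rate given by (b). If $\sigma=\mu=1$, Lemma~\ref{lem:bounds}(i) gives $Q^\ell=0$ for $\ell\le L-2$, and \eqref{eq:top} gives $E_p^{L-1}=0$. Part (d) follows from \eqref{eq:blocks} and Proposition~\ref{prop:id}. \qed

\section{Counterexamples}\label{si:counter}

\subsection{Proof of Proposition~\ref{prop:counter}}

We specify $B$ pairs $(x,c)$ and assign the labels $y=\hat y(x)+B\gamma c$. The drives are linear in $e=y-\hat y$. The weights are therefore a fixed point exactly when each matrix equals the sum of its drives over the training set, computed with $c$ in place of $e$. Write $x^+$ for the coordinatewise positive part of $x$.

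\paragraph{Two hidden layers and one output.}
Let all downstream widths be $1$. Take
\[
W^0=\tfrac1{\sqrt2}I,\qquad W^1=\tfrac1{\sqrt2}(1,-1),\qquad V^1=(\bar V^0)^T=-W^1.
\]
The remaining weights are scalars, and we set them to $1$. Every downstream activity then equals $e$, while $a^1=x^+/\sqrt2$ and $a^2=\hat y=\frac12(x_1^+-x_2^+)^+$. Use the samples
\[
\begin{array}{c|ccccc}
x^T&(1,-1)&(2,1)&(1,2)&(1,4)&(-2,1)\\\hline
c&3&-1&-6&4&-2
\end{array}
\]
The neuron in layer $2$ is active on the first two samples only. Direct summation gives
\[
\sum_{x_1>0}c\,x^T=(-1,0),\quad
\sum_{x_2>0}c\,x^T=(0,1),\quad
\sum_{h^2>0}c\,(x^+)^T=(1,-1),\quad
\sum c\,\hat y=1.
\]
The first two sums show that the summed drive of $W^0$ is $W^0$, and that $\sum c\,(a^1)^T=V^1$. The latter identity verifies $V^1$ and $\bar V^0$. It also verifies $\bar W^1$, since $V^1(V^1)^T=1$. The third sum verifies $W^1$. Each remaining weight has summed drive $\sum c\,\hat y=1$.

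On the first two samples, $\sgd W^0=D_u^1(W^1)^Te\,x^T\ne0$, whereas $U_W^0=-D_u^1(W^1)^Te\,x^T$.

\paragraph{One hidden layer and two outputs.}
Let $\bar d_1=1$, and take
\[
W^0=W^1=V^2=\bar V^1=I,\qquad V^1=(\bar V^0)^T=\bar W^1=(1,1).
\]
Then $a^1=\hat y=x^+$ and $\bar a^1=e_1+e_2$. Use the samples
\[
\begin{array}{c|cccc}
x^T&(1,-1)&(1,-2)&(-1,1)&(-2,1)\\\hline
c^T&(0,2)&(1,-2)&(2,0)&(-2,1)
\end{array}
\]
We have $\sum c\,(x^+)^T=I$, which verifies every matrix except $W^0$. Row $j$ of the summed drive of $W^0$ is $\sum_{x_j>0}(c_1+c_2)x^T$, and this is the $j$th unit row vector.

On the second sample only the first hidden neuron is active. It receives the signal $e_1+e_2=-B\gamma$, while backpropagation would deliver $e_1=B\gamma$. \qed

\subsection{A drifting data stream with the fixed readout}\label{si:drift}

Take $L=2$, $\sigma=1$, $x=1$, the loss $F=\frac12(y-\hat y)^2$, all widths and rates equal to $1$, and $\alpha_t\to0$. Write $W^1=w$ and $e=y-\hat y$. The rules preserve the equalities $W^0=\bar V^0=V^1=\bar W^1=v$ and reduce to
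\[
\Delta v=\alpha_tv(ev-\gamma),\qquad\Delta w=\alpha_t(ev-\gamma w).
\]
Choose the labels so that $v_t=2+\sin\tau_t$, where $\tau_t=\sum_{s<t}\alpha_s$. The required $e$ is bounded, and so is $w$ by Lemma~\ref{lem:avg}. Moreover,
\[
E_p^1=v(w-1),\qquad\frac{\Delta v}{v}=\Delta w+\alpha_t\gamma(w-1).
\]
Suppose $E_p^1\to0$, so that $w\to1$. Sum the second identity over the steps with $\tau_t,\tau_{t+1}\in[2\pi m-\frac\pi2,2\pi m+\frac\pi2]$. As $m\to\infty$, the right side tends to $0$, while the left side is at least $\frac23-o(1)$. This contradiction shows that $E_p^1\not\to0$, although $\varepsilon_t\to0$.

\section{The Competitive Circuit}\label{si:wta}

\subsection{Proof of Proposition~\ref{prop:rigid}}

Let $w_j$ be column $j$ of $W^\ell$, and let $m^T$ be row $i$ of $\bar W^\ell(\bar V^\ell)^T$. Row $i$ of the equation $E_p^\ell=0$ reads
\[
\sum_j(D_u^\ell)_{jj}V^\ell_{ij}w_j=(D_d^\ell)_{ii}\,m.
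\]
The linear map $u\mapsto\sum_ju_jV_{ij}^\ell w_j$ thus sends a spanning set into $\R m$. Hence $V_{ij}^\ell w_j\in\R m$ for every $j$. Two nonzero entries in row $i$ would make two columns of $W^\ell$ linearly dependent. \qed

\subsection{Proof of Theorem~\ref{thm:wta}}

\paragraph{Step 1 (the incoming winner persists).}
Fix a hidden layer and a downstream neuron $i$. Let $j$ be the position of the maximum in row $i$ of $Z(0)$, and let $k\ne j$. While $j$ is the winner, $(Va)_i=a_j$, so $\bar s_i=s_j$. By \eqref{eq:wta}, the margin $m_t=Z_{ij}-Z_{ik}$ obeys
\begin{equation}\label{eq:margin}
m_{t+1}=(1-\gamma)m_t+\eta_V\langle1-s_js_k\rangle_t.
\end{equation}
The last term is nonnegative. By induction all these margins stay positive, and $V$ never changes.

\paragraph{Step 2 (the outgoing synapse selects the same neuron).}
The margin $\bar m_t=\bar Z_{ij}-\bar Z_{ik}$ also obeys \eqref{eq:margin}, and $\bar m_0\ge-2z$. Neurons $j$ and $k$ differ on a sample at some step $\tau$ with $T_0\le\tau<T$. Therefore
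\[
\bar m_{\tau+1}\ge-2z(1-\gamma)^{\tau+1}+\frac{2\eta_V}{B}>0,
\]
and the margin stays positive afterwards. Thus $\bar V^{\ell-1}=(V^\ell)^T$ for all $t\ge T$.

\paragraph{Step 3 (the pathways align).}
Let $t\ge T$ and $1\le\ell\le L-1$, and put $D_d^L=I$. On every sample, each downstream neuron has the gate of its partner. Hence
\[
D_d^\ell V^\ell=V^\ell D_u^\ell,\qquad D_u^{\ell+1}\bar V^\ell=\bar V^\ell D_d^{\ell+1}.
\]
The gates are idempotent, so the drives reduce to $U_W^\ell=\bar V^\ell\bar a^{\ell+1}(a^\ell)^T$ and $U_{\bar W}^\ell=V^\ell a^\ell(\bar a^{\ell+1})^T$. It follows that $V^\ell(U_W^\ell)^T=U_{\bar W}^\ell(\bar V^\ell)^T$.

Since $V^\ell$ and $\bar V^\ell$ are now constant, the Kolen--Pollack cancellation applies to
\[
K^\ell=V^\ell(W^\ell)^T-\bar W^\ell(\bar V^\ell)^T
\]
and gives $K^\ell_{t+1}=(1-\gamma)K^\ell_t$. Consequently
\[
E_p^\ell=D_d^\ell K^\ell_t=(1-\gamma)^{t-T}D_d^\ell K_T^\ell.
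\]
For $0\le\ell\le L-1$, the matrix $H^\ell=(V^{\ell+1})^TV^{\ell+1}=\diag(n^{\ell+1})$ commutes with $D_u^{\ell+1}$, and $D_u^{\ell+1}\sgd W^\ell=\sgd W^\ell$. Proposition~\ref{prop:id} gives the stated update.

\paragraph{Step 4 (coverage).}
This is the classical coupon collector calculation. Omit the layer index. Under the i.i.d.\ initialization, the $\bar d$ winners are independent and uniform on the $d$ upstream neurons. The number $\xi$ of indices with $n_j=0$ has mean $d(1-1/d)^{\bar d}\le de^{-\bar d/d}$, which gives the first probability bound.

The events $\{n_j=0\}$ have nonpositive pairwise covariances, since $1-2/d\le(1-1/d)^2$. Hence $\operatorname{Var}\xi\le\mathbb E\xi$, and Chebyshev's inequality gives $\Pr(\xi=0)\le1/\mathbb E\xi$. If $\bar d\le c\,d\ln d$ with $c<1$, then $\mathbb E\xi\ge d^{1-c-o(1)}\to\infty$. \qed

\end{document}
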